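# Between Score Adjustment and Calibration: Which Losses Can Be Removed Using Only Their Own Residuals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Score adjustment compares the average output of a classifier with the class distribution and removes the discrepancy in one step, without other information about the labels and without increasing the loss. Kull and Flach used it to split Brier score and log-loss into four terms. We determine which stronger notions of calibration can be repaired from their own residuals in this way. We consider all notions given by a class-symmetric linear space of continuous weights that contains the constants, and all deterministic one-step procedures. For log-loss, Brier score and similar smooth rules on $k$ classes, the finite-dimensional repairable notions are those of adjustment, temperature scaling with bias, and matrix scaling of centred logits, with one exceptional notion each for $k=3$ and $k=4$. Every other repairable notion coincides locally with full calibration, apart from one further exception for $k=4$. For $k\ge5$, finite-parameter corrections that remove their own term therefore extend the decomposition to six terms and no further. For analytic notions of finite dimension above $k(k-1)$, such as those of beta and Dirichlet calibration, even partial repair is impossible. No procedure of this kind can guarantee to remove any fixed fraction of the corresponding loss term, and the unconstrained best fit can multiply that term by an arbitrarily large factor.

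## 1 Introduction

A decomposition of a classifier's loss is most useful when each term comes with a way of removing it. Kull and Flach [16] found such a term inside calibration loss. Their *adjustment loss* arises when the mean score differs from the class distribution. It is removed by an additive shift for Brier score and by reweighting the classes for log-loss. The only label information needed is the $k-1$ numbers that revealed the problem.

Full calibration has the same property, since the class proportions at each score value are both the diagnosis and the cure. However, these proportions are hard to estimate when there are many classes [10]. Many intermediate notions are therefore in use, including classwise calibration [17, 21], low-degree calibration [11], and the conditions behind parametric calibration maps [12, 17, 18]. A difficulty is that each of them tests the scores with weights that depend on the scores. Correcting the scores changes the tests, which can expose errors that were invisible before.

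We call a notion *self-correcting* if some procedure, given only the score distribution and the notion's residuals, always returns scores that satisfy the notion and have no higher loss. Adjustment is the weakest example. This paper asks how much further one can go before reaching full calibration.

We answer this for all class-symmetric notions with continuous weights that include the constants. The scoring rule can be log-loss, Brier score, or any rule that is regular in the sense of Section 2. The procedure returns a deterministic map on scores and is otherwise arbitrary. It need not be continuous or efficient, and it need not fit a model.

First, there are at most four finite-dimensional self-correcting notions for each $k$. They form a chain that ends at matrix scaling, of dimension $k(k-1)$. Beyond it there is a gap: any other self-correcting notion is locally the same as full calibration, with a single exception for $k=4$.

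Second, this gives the largest number of terms obtainable from removable finite-parameter corrections. It is five for $k=2$, seven for $k=3,4$, and six for all $k\ge5$.

Third, the obstruction persists if we ask only for partial repair. Suppose a finite-dimensional notion has analytic weights and a dimension that does not occur in the chain. Then no procedure that avoids increasing the loss can guarantee to remove even one percent of the notion's loss term. A three-point example gives the same conclusion for classwise calibration under log-loss with three classes.

Section 2 sets up the notation and presents this example. Section 3 gives the longer decomposition. Sections 4 and 5 state the lower bounds for exact and partial repair. Section 6 covers earlier work and Section 7 concludes. Proofs are in the Appendix.

## 2 Proper Scoring Rules and Notions of Calibration

### 2.1 Scoring Rules and Logits

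There are $k\ge2$ classes, and the label $Y$ is one of the unit vectors $e_1,\dots,e_k$. Let $\phi$ be a strictly proper scoring rule with $\phi(e_j,e_j)=0$. Its divergence is $\mathsf d(p,q)=\sum_jq_j(\phi(p,e_j)-\phi(q,e_j))$. Write $u=(1/k,\dots,1/k)$ and $T=\{x\in\mathbb R^k:\sum_jx_j=0\}$.

**Definition 1.** The rule $\phi$ is *regular* if there is a smooth permutation-invariant function $\Lambda:T\to\mathbb R$ with positive definite Hessian such that, for $\sigma(x):=u+\nabla\Lambda(x)$:

- $\phi(\sigma(x),y)=\Lambda(x)-\langle x,y\rangle+\mathrm{const}$;
- every probability vector with positive entries is a value of $\sigma$;
- the set $\Omega$ of those $x$ for which $\sigma(x)$ has positive entries is convex.

We call $x$ the *logit* of the score $\sigma(x)$. The two standard rules are regular:

$$\begin{aligned}
&\text{log-loss:}&&\Lambda(x)=\log\textstyle\sum_je^{x_j},&&\sigma=\mathrm{softmax},\quad\Omega=T;\\
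&\text{Brier score:}&&\Lambda(x)=|x|^2/4,&&\sigma(x)=u+x/2 .
\end{aligned}$$

As in [16], scores may leave the simplex under Brier score. Our lower bounds use only input scores inside it. From now on a regular rule is fixed.

A *task* consists of random features $X$, a label $Y$, and a classifier with logit $Z=Z(X)\in T$ and score $S=\sigma(Z)$. Put $C=\mathbb E[Y\mid S]$, $Q=\mathbb E[Y\mid X]$ and $L(S)=\mathbb E[\phi(S,Y)]$. We assume that $Z$ takes finitely many values and that $C$ has positive entries, so all minima below are attained. Expectations are exact throughout, and sampling error plays no role.

### 2.2 Weights, Residuals and $H$-Loss

We use the language of weighted calibration [11].

**Definition 2.** A *notion* is a linear space $H$ of continuous maps $T\to T$, called weights, which contains the constants and is *symmetric*: if $h\in H$ and $P$ permutes the classes, then $x\mapsto Ph(P^{-1}x)$ is in $H$. The *$H$-residuals* of $S$ are the numbers
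$$r(h)=\mathbb E\langle h(Z),Y-S\rangle,\qquad h\in H.$$
The scores are *$H$-calibrated* if all these numbers are zero.

Because of the constants, $H$-calibrated scores are adjusted: $\mathbb E[S]=\mathbb E[Y]$.

The coherence condition of [16] says that adjustment adds a constant to the logits. Allowing any weight in place of the constant gives the *$H$-loss*
$$CL_H(S):=L(S)-\min_{h\in H}L\big(\sigma(Z+h(Z))\big).$$
We call the minimising scores the *$H$-fit* $S_H$. For constant weights we recover adjustment loss and the adjusted scores. For all continuous weights we recover calibration loss and $C$.

Definition 1 gives
$$L\big(\sigma(Z+h(Z))\big)-L(S)=\mathbb E\big[\Lambda(Z+h(Z))-\Lambda(Z)-\langle h(Z),S\rangle\big]-r(h).\tag{1}$$
So the $H$-fit and the $H$-loss depend only on the distribution of $Z$ and the $H$-residuals. By convexity, $CL_H(S)=0$ exactly when $S$ is $H$-calibrated.

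The $H$-fit lowers the total loss by $CL_H(S)$. Its own $H$-loss need not be zero, however, because the weights are then evaluated at new logits.

**Example 1.** Take log-loss and $k=3$. Classwise calibration is the notion $H$ spanned by the weights $g(\sigma_j(x))(e_j-u)$ with $g$ continuous. Its residuals carry the same information as the three one-vs-rest reliability diagrams. Table 1 shows two tasks with identical scores and identical diagrams.

**Table 1.** Two tasks with the same classwise residuals. Each row has probability $1/3$.

| $i$ | $S^{(i)}$ | $C^{(i)}$ in Task 1 | $C^{(i)}$ in Task 2 |
|---|---|---|---|
| 1 | (.6, .2, .2) | (.63, .36, .01) | (.63, .06, .31) |
| 2 | (.2, .6, .2) | (.04, .57, .39) | (.34, .57, .09) |
| 3 | (.2, .2, .6) | (.35, .05, .60) | (.05, .35, .60) |

The scores are not classwise calibrated. Nevertheless, *every change to them either increases log-loss in both tasks or more than doubles the classwise loss in one of them.*

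By (1), $CL_H(S)$ is the same as in the task whose $C$ is the average of the two columns. It is at most the calibration loss of that task. Bounding KL-divergence by $\chi^2$-divergence gives $CL_H(S)\le(0.01+0.01+0)/3<0.007$.

Suppose the new scores $B$ keep all three ties, so that $B^{(i)}_j=b_j$ whenever $i\ne j$. In both tasks,
$$\begin{aligned}3L(B)={}&-.39\log b_1-.41\log b_2-.40\log b_3\\&-.63\log(1-b_2-b_3)-.57\log(1-b_1-b_3)-.60\log(1-b_1-b_2).\end{aligned}$$
This is strictly convex with zero gradient at $b=(.2,.2,.2)$. Hence $L(B)>L(S)$ unless $B=S$.

Suppose instead that the tie in class $j$ is broken. Then some row $i\ne j$ shares its class-$j$ score with no other row, so a classwise weight can reweight class $j$ in that row alone. The best such reweighting gains one third of the binary KL-divergence between $C_j^{(i)}$ and $B_j^{(i)}$. In one of the tasks these two numbers differ by at least $0.15$. Pinsker's inequality then gives $CL_H(B)\ge\frac23(0.15)^2=0.015$.

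## 3 Fitted Scores and the Decomposition $L=AL+TL+ML+NL+GL+IL$

Table 2 lists notions that avoid the problem of Example 1. For $k=3$, let $J$ be a rotation of the plane $T$ by a right angle. For $k=4$, the three ways to split the classes into two pairs give an orthonormal basis of $T$:
$$\omega_1=\tfrac12(1,1,-1,-1),\qquad\omega_2=\tfrac12(1,-1,1,-1),\qquad\omega_3=\tfrac12(1,-1,-1,1).$$

**Table 2.** Notions whose fit removes their own loss. Here $b\in T$, the coefficients $t,t',t_j$ are real, $M:T\to T$ is linear and the $g_j$ are continuous. For $k=2$ we have $H_{\rm temp}=H_{\rm aff}$.

| Notion | Weights | Dimension | Fit under log-loss |
|---|---|---|---|
| $H_{\rm adj}$ | $b$ | $k-1$ | multiplicative adjustment [16] |
| $H_{\rm temp}$ | $tx+b$ | $k$ | temperature scaling with bias [1] |
| $H_{\rm rot}$ ($k=3$) | $tx+t'Jx+b$ | 4 | scaling, rotation and bias |
| $H_{\rm pair}$ ($k=4$) | $\sum_jt_j\langle x,\omega_j\rangle\omega_j+b$ | 6 | bias and a temperature per pairing |
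| $H_{\rm aff}$ | $Mx+b$ | $k(k-1)$ | matrix scaling [12] of centred logits |
| $H_{\rm sep}$ ($k=4$) | $\sum_jg_j(\langle x,\omega_j\rangle)\omega_j$ | $\infty$ | a free map per pairing |
| $H_{\rm all}$ | all continuous maps | $\infty$ | full calibration |

**Theorem 1 (Decomposition).** *Let $H_1\subset\dots\subset H_m$ be notions. Put $B_0=S$ and $B_j=S_{H_j}$. Then*
$$L(S)=\sum_{j=1}^m\mathbb E[\mathsf d(B_{j-1},B_j)]+\mathbb E[\mathsf d(B_m,C)]+\mathbb E[\mathsf d(C,Q)]+\mathbb E[\mathsf d(Q,Y)],\tag{2}$$
*and the first $j$ terms add up to $CL_{H_j}(S)$.*

*If a notion $H$ satisfies $h\circ(\mathrm{id}+v)\in H$ for all $h,v\in H$, then $S_H$ is always $H$-calibrated. This applies to every notion in Table 2.*

Identity (2) is the standard Pythagorean identity for nested projections [7], and it holds for any chain. What distinguishes adjustment is that its term is actually gone after the correction. We call a chain *removable* if, on every task and for every $j$, decomposing the loss of $B_j$ afresh gives zero for the first $j$ terms.

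The decomposition of [16] comes from the removable chain consisting of $H_{\rm adj}$ alone. The chain $H_{\rm adj}\subset H_{\rm temp}\subset H_{\rm aff}$ is also removable. It keeps adjustment loss $AL$, grouping loss $GL$ and irreducible loss $IL$, and splits post-adjustment calibration loss into three parts:

- **Temperature Loss** $TL=\mathbb E[\mathsf d(B_1,B_2)]$ is caused by uniform over- or under-confidence.
- **Matrix Loss** $ML=\mathbb E[\mathsf d(B_2,B_3)]$ is caused by other linear distortions of the logits.
- **Nonlinear Loss** $NL=\mathbb E[\mathsf d(B_3,C)]$ is the calibration loss that no affine correction removes.

## 4 Self-Correcting Notions

One might hope to split $NL$ further, perhaps with a cleverer procedure than the $H$-fit. The next definition allows any procedure that uses the same information.

**Definition 3.** A notion $H$ is *self-correcting* if there is a procedure with the following property. It receives the distribution of $Z$ and the $H$-residuals, and returns a map $\alpha$ from the values of $Z$ to $T$. On every task, the scores $B=\sigma(\alpha(Z))$ are $H$-calibrated and satisfy $L(B)\le L(S)$.

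Without the condition on the loss, the constant output $\mathbb E[Y]$ would always succeed. Without the restriction on information, $C$ would always succeed. All notions in Table 2 are self-correcting, by (1) and Theorem 1.

We say that two notions *agree on* a set $U\subset T$ if they have the same restrictions to every finite subset of $U$. For logits in $U$, they then define the same calibration condition, the same fit and the same loss term.

**Theorem 2 (Classification).** *Let $H$ be a self-correcting notion for a regular scoring rule. Then one of the following holds.*

*(a) Restricted to $\Omega$, the space $H$ equals $H_{\rm adj}$, $H_{\rm temp}$, $H_{\rm aff}$, $H_{\rm rot}$ (for $k=3$) or $H_{\rm pair}$ (for $k=4$).*

*(b) There is $\eta>0$ such that $H$ agrees with $H^*$ on every subset of $\Omega$ of diameter less than $\eta$. Here $H^*$ is $H_{\rm all}$ or, for $k=4$, possibly $H_{\rm sep}$. If $H\supset H_{\rm temp}$, then $H$ agrees with $H^*$ on all of $\Omega$.*

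For example, take log-loss and $k\ge5$. A self-correcting notion that strictly contains $H_{\rm aff}$ must be equivalent to full calibration.

The proof starts from the observation that the procedure cannot see errors orthogonal to the weights. The weights evaluated at its output must therefore be blind to the same errors. The condition on the loss forces the output to be close to the $H$-fit. Together, these facts imply an infinitesimal form of closure under composition, and symmetry leaves very few spaces with that property.

**Corollary 1 (Number of terms).** *Consider removable chains of finite-dimensional notions that are distinct on $\Omega$. The largest possible number of terms in (2) is five for $k=2$, seven for $k\in\{3,4\}$, and six for $k\ge5$. The longest chain is unique on $\Omega$.*

Two examples under log-loss show that the qualifications are needed. Both satisfy the composition condition of Theorem 1, whose proof does not use symmetry.

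- The continuous weights that are periodic under the lattice $2^j(T\cap\mathbb Z^k)$ form a self-correcting notion for each $j$. It agrees with $H_{\rm all}$ locally but not globally. These notions are nested, so Corollary 1 fails in infinite dimension.
- For $k=3$, choose linear coordinates $(x_1,x_2)$ on $T$. The weights $(b,p(x_1))$, with $b$ real and $p$ a polynomial of degree at most $j$, give arbitrarily long finite-dimensional chains. So the results fail without symmetry.

## 5 Partial Repair

Theorem 2 leaves open whether a richer notion could have most of its loss removed. The next theorem rules this out for analytic notions of any other finite dimension. It does so even if the total loss may rise by a multiple of the term being repaired.

**Theorem 3 (No partial repair).** *Fix a regular scoring rule. Let $H$ be a finite-dimensional notion with real-analytic weights. Suppose that $\dim H$ does not occur in Table 2 for the given $k$, as is the case whenever $\dim H>k(k-1)$. Let $0<\gamma<1$ and $\lambda>0$.*

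*Then there is a family of tasks with a common distribution of $Z$ on $\Omega$, common $H$-residuals and a common $H$-loss $G>0$, such that:*

*(i) for every map $\alpha$ there is a task in the family on which $B=\sigma(\alpha(Z))$ satisfies*
$$L(B)>L(S)+\lambda G\qquad\text{or}\qquad CL_H(B)>\gamma G;$$

*(ii) on some task in the family, the $H$-fit satisfies $CL_H(S_H)>\lambda G$.*

The condition on the dimension is sharp, because each excluded value belongs to a notion that can be repaired completely. Table 3 lists familiar cases to which the theorem applies.

**Table 3.** Notions covered by Theorem 3 under log-loss. Parameters are unconstrained, and $\Pi$ is the orthogonal projection onto $T$.

| Method or notion | Weights | Dimension |
|---|---|---|
| Beta calibration [18], $k=2$ | $\Pi W\log\sigma(x)+b$, $W\in\mathbb R^{2\times2}$ | 3 |
| Dirichlet calibration [17] | $\Pi W\log\sigma(x)+b$, $W\in\mathbb R^{k\times k}$ | $k^2-1$ |
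| Vector scaling [12] of centred logits, $k\ge3$ | $\Pi\,\mathrm{diag}(a)\,x+b$ | $2k-1$ |
| Low-degree calibration [11] | polynomials in $\sigma(x)$ of degree $\le t$, where $t\ge2$ | $(k-1)\binom{k-1+t}{t}$ |

For these notions, part (ii) says that fitting a second time on the same data can gain arbitrarily many times more than the first fit did.

Since $\log\sigma(x)=x-\Lambda(x)(1,\dots,1)$, Dirichlet calibration adds only $k-1$ parameters to $H_{\rm aff}$. Those parameters take the guarantee from complete repair to none.

Theorem 3 is a worst-case statement about ratios. Its tasks have scores close to $u$, and their $H$-loss is small compared with their full calibration loss. It does not say that these methods perform badly on typical data.

## 6 Related Work

The calibration–refinement decomposition for general proper scoring rules is developed in [3, 9]. Kull and Flach [16] introduced adjustment and the four-term decomposition. Heiser, Allikivi and Kull [15] extended loss-reducing adjustment to general proper losses. They vary the loss and keep the condition $\mathbb E[S]=\mathbb E[Y]$, whereas we vary the condition. Charpentier and Fernandes Machado [4] give decompositions of any length along nested $\sigma$-algebras. Their additional terms measure information, and the question of removal from residuals does not arise for them.

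Weighted calibration is due to Gopalan et al. [11], and $H$-loss is a post-processing gap in the sense of Błasiok et al. [2]. The usual general method for achieving such notions repeatedly measures residuals and updates the scores [11, 14]. Our results identify when a single measurement is enough. The lower bounds of Gopalan, Hu and Rothblum [10] concern samples and computation, while ours hold with exact residuals and unlimited computation. Gupta and Ramdas [13] obtain classwise calibration by calibrating each class separately and letting the outputs not sum to one. Example 1 shows what can happen when they must sum to one.

For two classes, Van Calster et al. [20] distinguish mean, weak and moderate calibration, the second going back to Cox [6]. Under log-loss these correspond to $H_{\rm adj}$, $H_{\rm temp}$ and $H_{\rm all}$. Theorem 2 gives a precise sense in which no level is missing between them. We know of no earlier classification of this kind, or of an earlier bound like Theorem 3.

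Two ingredients have precedents outside calibration. The last step of Lemma 2 is Nagumo's invariance argument [19]. Lemma 4 follows a theme from control theory, that one nonlinear vector field together with enough affine ones yields interpolation on all finite sets [5, 8]. For instance, Cheng et al. [5] prove this for flows of affine-invariant families. In our setting the invariance and closure properties have to be derived from the existence of a procedure.

## 7 Conclusions

Among symmetric notions with continuous weights, the one-step guarantee of score adjustment extends as far as matrix scaling. It next holds at notions that are locally full calibration, or its pairwise variant for four classes. For analytic notions of larger finite dimension, not even a fixed fraction of the guarantee survives.

Our proofs do not cover discontinuous weights, as used in binned and top-label calibration, or procedures that randomise the output for each instance. It also remains open how many additional label statistics are needed to repair a notion that is not self-correcting.

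## Appendix: Proofs of the Theorems

**Proof of Theorem 1.** Regard the loss as a function of the finitely many output logits. It is strictly convex and has a minimum at $\sigma^{-1}(C)$, so it is coercive. It therefore has a unique minimum on every affine subspace. In particular the fit exists, and its first-order condition is
$$\mathbb E\langle h(Z),Y-S_H\rangle=0\qquad\text{for all }h\in H.\tag{3}$$
Definition 1 gives
$$\phi(\sigma(x),y)-\phi(\sigma(x'),y)=\mathsf d(\sigma(x),\sigma(x'))+\langle x'-x,\,y-\sigma(x')\rangle.$$
The logits of $B_j$ and $B_{j-1}$ differ by $h(Z)$ for some $h\in H_j$. Taking expectations and using (3) gives $L(B_{j-1})-L(B_j)=\mathbb E[\mathsf d(B_{j-1},B_j)]$. The same holds for $B_{m+1}:=C$, which is the $H_{\rm all}$-fit. Finally, $L(C)=\mathbb E[\mathsf d(C,Q)]+\mathbb E[\mathsf d(Q,Y)]$ by conditioning on $X$, as in [16, Theorem 2]. Summing proves the first part.

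For the second part, write $S_H=\sigma(Z+v(Z))$ with $v\in H$. Applying (3) to $h\circ(\mathrm{id}+v)$ shows that the residual of $S_H$ for the weight $h$ is zero. The composition condition is immediate for each row of Table 2. □

**Notation.** Bold letters denote $n$-tuples of vectors, with the Euclidean inner product. Maps act entrywise. For $\mathbf x\in T^n$ put
$$H(\mathbf x)=\{h(\mathbf x):h\in H\}\subset T^n.$$
Orthogonal complements are taken in $T^n$.

In all tasks below, $Z$ is uniform on $n$ distinct points, and $\mathbf c$ lists the corresponding values of $C$. We multiply all losses by $n$. Up to a constant, the loss of output logits $\mathbf a$ is then
$$\ell_{\mathbf c}(\mathbf a)=\sum_i\Lambda(a_i)-\langle\mathbf a,\mathbf c\rangle,$$
and their $H$-loss is
$$G_{\mathbf c}(\mathbf a)=\ell_{\mathbf c}(\mathbf a)-\min_{\mathbf g\in H(\mathbf a)}\ell_{\mathbf c}(\mathbf a+\mathbf g).$$
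Put $\Delta(\mathbf a,\mathbf b)=\ell_{\sigma(\mathbf b)}(\mathbf a)-\ell_{\sigma(\mathbf b)}(\mathbf b)\ge0$.

The only permutation-invariant subspaces of $T$ are $\{0\}$ and $T$. It follows that $\sigma(0)=u$ and that the Hessian of $\Lambda$ at $0$ is $\kappa I$ for some $\kappa>0$.

**Lemma 1.** *Fix a compact set $K\subset T^n$ and numbers $\rho>0$, $\lambda\ge0$. Let $\mathbf x\in K$, let $W\subset T^n$ be a subspace, and let $\mathbf x'=\mathbf x+\varepsilon\mathbf w$ with $\mathbf w\in W$ and $|\mathbf w|\le2$. Suppose that*
$$\ell_{\mathbf c}(\mathbf a)\le\ell_{\mathbf c}(\mathbf x)+\lambda\varepsilon^2\quad\text{for all }\mathbf c=\sigma(\mathbf x')+\mathbf z\text{ with }\mathbf z\in W^\perp,\ |\mathbf z|\le\rho.$$
*Then $|\mathbf a-\mathbf x'|=O(\varepsilon)$ and $\operatorname{dist}(\mathbf a-\mathbf x',W)=O(\varepsilon^2)$ as $\varepsilon\downarrow0$, uniformly in $\mathbf x$, $W$, $\mathbf w$ and $\mathbf a$.*

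*Proof.* We have
$$\ell_{\mathbf c}(\mathbf a)-\ell_{\mathbf c}(\mathbf x')=\Delta(\mathbf a,\mathbf x')-\langle\mathbf a-\mathbf x',\mathbf z\rangle,\qquad\ell_{\mathbf c}(\mathbf x)-\ell_{\mathbf c}(\mathbf x')=\Delta(\mathbf x,\mathbf x').$$
Maximising over $\mathbf z$ gives
$$\Delta(\mathbf a,\mathbf x')+\rho\operatorname{dist}(\mathbf a-\mathbf x',W)\le\Delta(\mathbf x,\mathbf x')+\lambda\varepsilon^2=O(\varepsilon^2).$$
The Hessian of $\Lambda$ is uniformly positive definite on compact sets. Together with convexity, this gives $\Delta(\mathbf a,\mathbf x')\ge\mu\min(|\mathbf a-\mathbf x'|^2,1)$ for a constant $\mu>0$. Both claims follow. □

**Lemma 2.** *Let $H$ be self-correcting, $\mathbf x\in\Omega^n$ and $\mathbf v\in H(\mathbf x)$. Then $H(\mathbf x+t\mathbf v)=H(\mathbf x)$ for all sufficiently small $|t|$.*

*Proof.* Equal entries of $\mathbf x$ have equal entries of $\mathbf v$, so we may assume that the entries of $\mathbf x$ are distinct. We may also assume $|\mathbf v|=1$.

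Put $W=H(\mathbf x)$. By continuity there is a closed ball $N\subset\Omega^n$ around $\mathbf x$, of radius $R>0$, in which every $\mathbf y$ has distinct entries and satisfies $\dim H(\mathbf y)\ge\dim W$. The set
$$F=\{\mathbf y\in N:H(\mathbf y)\subset W\}$$
is compact, and $H(\mathbf y)=W$ on $F$.

We claim that for every $\mathbf y\in F$ in the interior of $N$,
$$\operatorname{dist}(\mathbf y+\varepsilon\mathbf v,F)=O(\varepsilon^2)\quad\text{as }\varepsilon\downarrow0.\tag{4}$$
Put $\mathbf y'=\mathbf y+\varepsilon\mathbf v$. Consider the tasks with logits $\mathbf y$ and $\mathbf c=\sigma(\mathbf y')+\mathbf z$, where $\mathbf z\in W^\perp$ and $|\mathbf z|\le\rho$. For a small fixed $\rho$ and all small $\varepsilon$, these are valid tasks. They have the same residuals, so the procedure returns the same logits $\mathbf a$ for all of them. Lemma 1 applies with $\lambda=0$. In particular, $\mathbf a\in N$ for small $\varepsilon$.

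The output is $H$-calibrated on each of these tasks:
$$\langle h(\mathbf a),\,\sigma(\mathbf y')+\mathbf z-\sigma(\mathbf a)\rangle=0\qquad\text{for all }h\in H.$$
Varying $\mathbf z$ gives $H(\mathbf a)\subset W$. Thus $\mathbf a\in F$ and $H(\mathbf a)=W$. Taking $\mathbf z=0$ now gives $\sigma(\mathbf a)-\sigma(\mathbf y')\perp W$.

Let $\mathbf e=\mathbf a-\mathbf y'$, and let $0<\mu_1\le\mu_2$ bound the eigenvalues of the Hessian on $N$. Then
$$\mu_1|\mathbf e|^2\le\langle\mathbf e,\sigma(\mathbf a)-\sigma(\mathbf y')\rangle\le\operatorname{dist}(\mathbf e,W)\,\mu_2|\mathbf e|.$$
Lemma 1 gives $|\mathbf e|=O(\varepsilon^2)$, which proves (4).

Let $g(t)=\operatorname{dist}(\mathbf x+t\mathbf v,F)$ for $0\le t<R/2$. A nearest point $\mathbf y\in F$ satisfies $|\mathbf y-\mathbf x|\le2t<R$. So (4) gives $g(t+\varepsilon)\le g(t)+O(\varepsilon^2)$ for each fixed $t$. A continuous function whose upper right derivative is nowhere positive is non-increasing. Since $g(0)=0$, we get $g\equiv0$. The same argument applies to $-\mathbf v$. □

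**Lemma 3.** *Let $\mathcal A\subset\operatorname{End}(T)$ be a linear subspace closed under products and under conjugation by permutations. Then $\mathcal A$ is one of the following: $\{0\}$, $\mathbb RI$, $\operatorname{End}(T)$, the span of $I$ and $J$ (for $k=3$), or the maps diagonal in $\omega_1,\omega_2,\omega_3$ (for $k=4$).*

*Proof.* The case $k=2$ is trivial, so let $k\ge3$. Identify $\operatorname{End}(T)$ with the $k\times k$ matrices whose row and column sums vanish. The identity becomes $\Pi$. This space is the direct sum of four invariant subspaces:

- $\mathcal E_0=\mathbb R\Pi$;
- $\mathcal E_1=\{\Pi\,\mathrm{diag}(a)\,\Pi:a\in T\}$, where the matrix for $a$ has diagonal $(1-2/k)a$;
- $\mathcal E_2$, the symmetric matrices with zero diagonal, which is $\{0\}$ for $k=3$;
- $\mathcal E_3$, the antisymmetric matrices.

The character of $\operatorname{End}(T)$ is $(\mathrm{fix}-1)^2$, where $\mathrm{fix}$ counts fixed points. The space of equivariant linear maps of $\operatorname{End}(T)$ therefore has dimension equal to the average of $(\mathrm{fix}-1)^4$. This is $3$ for $k=3$. It is $4$ for $k\ge4$, where the first four moments of $\mathrm{fix}$ are $1,2,5,15$.

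So the projections onto the nonzero $\mathcal E_i$ span all equivariant maps. One such map is the orthogonal projection onto $\mathcal A$. Hence $\mathcal A$ is a sum of some of the $\mathcal E_i$.

If $\mathcal A\neq\{0\}$, it contains a nonzero symmetric or antisymmetric matrix, whose square has nonzero trace. Since $\mathcal E_1,\mathcal E_2,\mathcal E_3$ are traceless, $\mathcal E_0\subset\mathcal A$. In each of the following cases $\mathcal A=\operatorname{End}(T)$.

- *$\mathcal E_1\subset\mathcal A$.* Then $\mathcal A$ contains $p_jp_j^\top$ for $p_j=e_j-u$. Their products are nonzero multiples of the matrices $p_ip_j^\top$, which span $\operatorname{End}(T)$.
- *$\mathcal E_3\subset\mathcal A$ and $k\ge4$.* Use matrix units in an orthonormal basis of $T$. For distinct $i,j,l$ we have $(E_{ij}-E_{ji})(E_{jl}-E_{lj})=E_{il}$, and these generate $\operatorname{End}(T)$.
- *$\mathcal E_2\subset\mathcal A$ and $k\ge5$.* Let $a=e_1-e_2$ and $b=e_3-e_4$. The square of $ab^\top+ba^\top\in\mathcal E_2$ is $2(aa^\top+bb^\top)$. Its diagonal is not constant, so $\mathcal E_1\subset\mathcal A$.

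The remaining possibilities are $\mathcal E_0$, then $\mathcal E_0+\mathcal E_3$ for $k=3$, and $\mathcal E_0+\mathcal E_2$ for $k=4$. The last is spanned by the three matrices $\omega_j\omega_j^\top$. □

For an open ball $U\subset\Omega$, let $V(U)$ be the space of smooth maps $f:U\to T$ such that $f(\mathbf x)\in H(\mathbf x)$ for every finite tuple $\mathbf x$ from $U$. Write $Df\cdot v$ for the map $x\mapsto Df(x)v(x)$.

**Lemma 4.** *Suppose that a notion $H$ has the following two properties.*

*(I) $H(\mathbf x)=H(\mathbf y)$ whenever $\mathbf x,\mathbf y\in\Omega^n$ differ by the same vector in every entry.*

*(II) For every ball $U\subset\Omega$ and all $f,v\in V(U)$, we have $Df\cdot v\in V(U)$.*

*Then either Theorem 2(a) holds, or $H$ agrees on a ball around $0$ with $H_{\rm all}$ or, for $k=4$, with $H_{\rm sep}$.*

*Proof.* Let $\mathcal V$ be the union of the spaces $V(U)$ over balls centred at $0$. Any finitely many of its members can be restricted to a common ball. Define
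$$\mathcal A=\{Df(0):f\in\mathcal V\},\qquad\mathcal N=\{w\in T:D^2f(0)(w,\cdot)=0\text{ for all }f\in\mathcal V\}.$$
Both are linear spaces invariant under permutations. So $\mathcal N$ is $T$ or $\{0\}$.

Let $f,v\in\mathcal V$. After subtracting a constant we may assume $v(0)=0$, and then $D(Df\cdot v)(0)=Df(0)Dv(0)$. By (II), $\mathcal A$ is closed under products, so Lemma 3 applies to it.

Property (I) has two consequences. First, if $f\in V(U)$ for any ball $U$ and $x\in U$, then $f(x+\cdot)$ belongs to $\mathcal V$. In particular $Df(x)\in\mathcal A$.

Second, if $\overline U\subset\Omega$, then every $h\in H$ is a uniform limit on $U$ of members of $V(U)$. Indeed, convolve $h$ with a smooth kernel of small support. The value of the result at a tuple $\mathbf x$ is an average of vectors $(h(x_i-b))_i$, and each of these lies in $H(\mathbf x)$ by (I).

*Case 1: $\mathcal N=T$.* By the first consequence, all members of every $V(U)$ are affine with linear part in $\mathcal A$. By the second, the same holds for every $h\in H$ locally, and hence on the connected set $\Omega$.

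Conversely, each $M\in\mathcal A$ is the linear part of an affine $f\in\mathcal V$. This $f$ equals some $h\in H$ at $k$ affinely independent points, so $h$ has linear part $M$. Thus $H$ restricted to $\Omega$ is $\{Mx+b:M\in\mathcal A,\ b\in T\}$, which is Theorem 2(a).

*Case 2: $\mathcal N=\{0\}$.* Then $\mathcal A\ne\{0\}$. For $k\ge3$ we also have $\mathcal A\ne\mathbb RI$. Otherwise every $f\in\mathcal V$ has $Df=\psi I$ for a scalar function $\psi$. Symmetry of second derivatives gives $(\partial_a\psi)b=(\partial_b\psi)a$ for all independent $a,b\in T$, which forces $D^2f=0$.

So $\mathcal A$ is either a simple algebra, namely $\operatorname{End}(T)$ or $\operatorname{span}\{I,J\}\cong\mathbb C$, or the diagonal algebra for $k=4$.

For a ball $U$ around $0$, let $\mathcal M(U)$ be the unital algebra of maps $U\to\mathcal A$ generated by the Jacobians of members of $V(U)$. By (II), applying a member of $\mathcal M(U)$ to a member of $V(U)$ gives a member of $V(U)$.

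*Case 2a: $\mathcal A$ is simple.* Choose $f_1,\dots,f_m\in\mathcal V$ with $Df_1(0)=I$ such that, at $x=0$:

- the matrices $Df_j(x)$ span $\mathcal A$;
- only $w=0$ satisfies $D^2f_j(x)(w,\cdot)=0$ for all $j$.

Take $U$ so small that both conditions hold at every $x\in U$ and $f_1$ is injective on $U$. Evaluation at $x$ maps $\mathcal M(U)$ onto $\mathcal A$, so its kernel is a maximal two-sided ideal.

These ideals are distinct for distinct $x,y\in U$. Indeed, put $v=f_1-f_1(x)$. Then
$$D(Df_j\cdot v)-Df_j\,Dv=D^2f_j(v,\cdot)$$
belongs to $\mathcal M(U)$ and vanishes at $x$. For some $j$ it does not vanish at $y$, because $v(y)\neq0$.

Let $x_1,\dots,x_n\in U$ be distinct. By the Chinese remainder theorem, $\mathcal M(U)$ has an element equal to $I$ at any chosen $x_i$ and to $0$ at the others. Applying these elements to constant maps gives $H(\mathbf x)=T^n$. So $H$ agrees with $H_{\rm all}$ on $U$.

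*Case 2b: $k=4$ and $\mathcal A$ is diagonal.* Take a ball $U$ around $0$ with $\overline U\subset\Omega$. Every $f\in V(U)$ has a diagonal Jacobian, so $f(x)=\sum_jg_j(\langle x,\omega_j\rangle)\omega_j$. Passing to limits gives $H(\mathbf x)\subset H_{\rm sep}(\mathbf x)$ for tuples from $U$.

Regard $Df$ as the real function $(j,s)\mapsto g_j'(s)$. Then $\mathcal M(U)$ is an algebra of real functions of pairs $(j,s)$. For small $U$ it separates these pairs:

- a map with $Df(0)=\omega_j\omega_j^\top$ separates $(j,s)$ from $(j',s')$ when $j'\ne j$;
- since $\omega_j\notin\mathcal N$, some map has $g_j''(0)\ne0$, so that $g_j'$ is injective near $0$.

A unital algebra of real functions that separates points takes arbitrary values on finite sets. Applying its members to the constant $\omega_1+\omega_2+\omega_3$ gives $H(\mathbf x)\supset H_{\rm sep}(\mathbf x)$. □

**Proof of Theorem 2.** We check the hypotheses of Lemma 4.

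For (I), the segment from $\mathbf x$ to $\mathbf y$ lies in $\Omega^n$ by convexity, and its direction is given by a constant weight. By Lemma 2, $H(\cdot)$ is locally constant on the segment, and hence constant.

For (II), let $f,v\in V(U)$ and $\mathbf x\in U^n$. For small $|t|$, Lemma 2 gives
$$f(\mathbf x+tv(\mathbf x))\in H(\mathbf x+tv(\mathbf x))=H(\mathbf x).$$
Differentiating at $t=0$ gives $(Df\cdot v)(\mathbf x)\in H(\mathbf x)$.

So either (a) holds, or $H$ agrees with $H^*\in\{H_{\rm all},H_{\rm sep}\}$ on a ball of some radius $\eta$ around $0$. The space $H^*(\mathbf x)$ is unchanged when $\mathbf x$ is translated or multiplied by a positive number. A tuple of diameter less than $\eta$ can be translated into the ball, so (I) gives the first claim of (b).

If $H$ contains the identity map, then Lemma 2 shows that $H(t\mathbf x)$ is locally constant, and hence constant, for $t\in(0,1]$. Taking $t$ small gives $H(\mathbf x)=H^*(\mathbf x)$ for every $\mathbf x\in\Omega^n$. □

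**Proof of Corollary 1.** In a removable chain each $H_j$ is self-correcting, with the $H_j$-fit as its procedure. In case (b) of Theorem 2 the dimension of $H(\mathbf x)$ is unbounded over tuples, so each $H_j$ falls under case (a).

The notions in (a) form a single chain, which is removable by Theorem 1. Its length $m$ is $2$ for $k=2$, $4$ for $k\in\{3,4\}$, and $3$ for $k\ge5$. Identity (2) has $m+3$ terms. □

**Proof of Theorem 3.** We zoom in on the uniform score, where $H$ looks like a space of polynomials.

*Step 1: leading terms.* By analyticity, each nonzero $h\in H$ has a lowest-degree nonzero homogeneous term in its Taylor series at $0$. Let $H_0$ be the span of these leading terms. It contains the constants and is symmetric, so it is a notion.

Choose a basis $h_1,\dots,h_m$ of $H$ adapted to the filtration by order of vanishing at $0$. Its leading terms $p_1,\dots,p_m$, of degrees $l_1,\dots,l_m$, form a basis of $H_0$. For $p=\sum_jt_jp_j$ and $\delta>0$ define
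$$p^\delta(\xi)=\sum_jt_j\delta^{-l_j}h_j(\delta\xi).$$
As $\delta\to0$, we have $p^\delta\to p$ together with first derivatives, uniformly on bounded sets. For every tuple $\boldsymbol\xi$,
$$H(\delta\boldsymbol\xi)=\{p^\delta(\boldsymbol\xi):p\in H_0\}.\tag{5}$$

*Step 2: a proper subspace.* Define the linear space
$$\mathcal K=\{q\in H_0:Dp\cdot q\in H_0\text{ for all }p\in H_0\}.$$
We claim that $\mathcal K\ne H_0$. Suppose otherwise. Taking $q$ constant shows that $H_0$ is closed under differentiation. As it consists of polynomials, it is then closed under translation, so it satisfies (I).

A map that matches a member of $H_0$ on every finite subset of a ball is itself the restriction of a member of $H_0$. To see this, fix a finite subset on which members of $H_0$ are determined, and add an arbitrary further point. So $H_0$ also satisfies (II).

Since $H_0$ is finite-dimensional, Lemma 4 shows that it is one of the notions in Theorem 2(a). This contradicts the assumption on $\dim H=\dim H_0$.

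Fix a tuple $\boldsymbol\xi\in T^n$ of distinct points on which polynomial maps of degree at most $2\max_jl_j$ are determined by their values. Put $W_0=H_0(\boldsymbol\xi)$. Then
$$\text{for every }q\in H_0\setminus\mathcal K\text{ there is }p\in H_0\text{ with }(Dp\cdot q)(\boldsymbol\xi)\notin W_0.\tag{6}$$
Choose $p_*\in H_0$ such that $\mathbf w=p_*(\boldsymbol\xi)$ is a unit vector orthogonal to $\mathcal K(\boldsymbol\xi)$. In particular $p_*\notin\mathcal K$.

*Step 3: the tasks.* For small $\delta>0$ put
$$\varepsilon=\delta^2,\qquad\mathbf x=\delta\boldsymbol\xi,\qquad W_\delta=H(\mathbf x),\qquad\mathbf x'=\mathbf x+\varepsilon\,p_*^\delta(\boldsymbol\xi).$$
By (5), $W_\delta$ has a basis that converges to a basis of $W_0$. So the orthogonal projections onto $W_\delta$ converge to the projection onto $W_0$.

The family consists of the tasks with logits $\mathbf x$ and
$$\mathbf c=\sigma(\mathbf x')+\mathbf z,\qquad\mathbf z\in W_\delta^\perp,\quad|\mathbf z|\le\rho:=\frac1{2k}.$$
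For small $\delta$ these are valid tasks with logits in $\Omega$, since $\mathbf x,\mathbf x'\to0$ and $\sigma(0)=u$. They have the same residuals. The gradient of $\ell_{\mathbf c}$ at $\mathbf x'$ is $-\mathbf z\perp W_\delta$, so the $H$-fit has logits $\mathbf x'$ in all of them. Their common $H$-loss is
$$G=\Delta(\mathbf x,\mathbf x')=(\kappa/2+o(1))\,\varepsilon^2.\tag{7}$$

*Step 4: the form of a successful output.* Suppose that (i) fails along a sequence $\delta\to0$. Then for each such $\delta$ there are logits $\mathbf a$ with
$$\ell_{\mathbf c}(\mathbf a)\le\ell_{\mathbf c}(\mathbf x)+\lambda G\quad\text{and}\quad G_{\mathbf c}(\mathbf a)\le\gamma G$$
on the whole family. By (7) and Lemma 1, the vectors $\mathbf v_\delta=(\mathbf a-\mathbf x)/\varepsilon$ are bounded and lie within $O(\varepsilon)$ of $W_\delta$. Passing to a subsequence, $\mathbf v_\delta\to q(\boldsymbol\xi)$ for some $q\in H_0$.

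We have $\mathbf a=\delta(\boldsymbol\xi+\delta\mathbf v_\delta)$. By (5), for each $p\in H_0$ the space $H(\mathbf a)$ contains
$$\mathbf g=p^\delta(\boldsymbol\xi+\delta\mathbf v_\delta)=p^\delta(\boldsymbol\xi)+\delta\,(Dp\cdot q)(\boldsymbol\xi)+o(\delta).\tag{8}$$
All logits involved tend to $0$, where the Hessian is $\kappa I$. Hence
$$\mathbf c-\sigma(\mathbf a)=\mathbf z+\kappa\varepsilon\,(\mathbf w-q(\boldsymbol\xi))+o(\varepsilon),\tag{9}$$
and for any step size $t$ that tends to $0$ with $\delta$,
$$G_{\mathbf c}(\mathbf a)\ge\ell_{\mathbf c}(\mathbf a)-\ell_{\mathbf c}(\mathbf a+t\mathbf g)=t\,\langle\mathbf g,\mathbf c-\sigma(\mathbf a)\rangle-(\kappa/2+o(1))\,t^2|\mathbf g|^2.\tag{10}$$

*Step 5: if $q\in\mathcal K$, the visible error remains.* Take $p=p_*$, $\mathbf z=0$ and $t=\varepsilon$. Then $\mathbf g\to\mathbf w$, and $\mathbf w\perp q(\boldsymbol\xi)$. By (9) and (10),
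$$G_{\mathbf c}(\mathbf a)\ge(\kappa/2+o(1))\,\varepsilon^2=(1+o(1))\,G.$$
This contradicts $G_{\mathbf c}(\mathbf a)\le\gamma G$.

*Step 6: if $q\notin\mathcal K$, a hidden error is exposed.* Take $p$ from (6), and put $\mathbf y=(Dp\cdot q)(\boldsymbol\xi)$ and $\tau=\rho\operatorname{dist}(\mathbf y,W_0)>0$. Let $\mathbf z$ be the projection of $\mathbf y$ onto $W_\delta^\perp$, rescaled to length $\rho$. Since $p^\delta(\boldsymbol\xi)\in W_\delta$ and $\varepsilon=\delta^2$, equations (8) and (9) give
$$\langle\mathbf g,\mathbf c-\sigma(\mathbf a)\rangle=\tau\delta+o(\delta).$$
Taking $t=s\delta$ in (10) gives
$$G_{\mathbf c}(\mathbf a)\ge\Big(s\tau-\frac\kappa2s^2|p(\boldsymbol\xi)|^2+o(1)\Big)\delta^2.$$
For a small fixed $s>0$ the bracket has a positive limit. As $G=O(\delta^4)$, the ratio $G_{\mathbf c}(\mathbf a)/G$ tends to infinity, which is again a contradiction. So (i) holds for all sufficiently small $\delta$.

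Finally, the $H$-fit $\mathbf a=\mathbf x'$ has $\mathbf v_\delta\to p_*(\boldsymbol\xi)$, so (8)–(10) hold for it with $q=p_*\notin\mathcal K$. Step 6 then proves (ii) for all sufficiently small $\delta$. □
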